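# The Kantorovich Constant as the Approximation Threshold for Regularized $H^1$ Least Squares Estimation of a Planar Diffusion Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately one can solve the Tikhonov regularized $H^1$ output least squares problem for a scalar diffusion coefficient with values in $[a,b]$. The answer is the Kantorovich constant $K=(a+b)^2/(4ab)$. For any closed convex admissible set, and for deterministic or random data, a convex problem yields a coefficient and a Lagrange multiplier that are optimal up to the factor $K$. On the unit square, with box constraints, an $H^2$ penalty of fixed weight, and data given on a grid, the factor $K+\varepsilon$ is attainable in polynomial time. Our main result is that, in the same setting, approximating the optimal value within $K-\varepsilon$ is NP-hard. Lastly, we show that $K$ is also the worst-case ratio of the primal to the dual value, which corrects a saddle point theorem of Borggaard and van Wyk.

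## 1 Introduction

This paper concerns the global solution of the least squares problem for the coefficient $q$ in

$$-\nabla\cdot(q\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,\tag{1}$$

given a measurement $\hat u$ of the whole field $u$. Borggaard and van Wyk [5], extending the deterministic formulation of Ito and Kunisch [11], allow $q$ and $\hat u$ to be random fields and consider

$$\min\ J(q,u):=\tfrac12\|u-\hat u\|^2+\tfrac\beta2\|q\|_{\mathscr H}^2\qquad\text{s.t.}\quad q\in Q,\quad e(q,u)=0.\tag{$P$}$$

Here $\|v\|^2=\mathbb E\int_D|\nabla v|^2$, the set $Q$ is convex, and $e(q,u)$ is the residual of (1) preconditioned by the inverse Laplacian. Theorem 2.5 of [5] asserts that the Lagrangian

$$\mathcal L(q,u,\lambda)=J(q,u)+\langle e(q,u),\lambda\rangle$$

has a global saddle point at every minimizer. The optimal value $J^*$ of this nonconvex problem would then equal the dual value $d^*=\sup_\lambda\inf_{q\in Q,\,u}\mathcal L$. The argument is adapted from Chen and Zou [7], whose misfit carries the weight $q$. We show that the assertion fails without that weight. We then determine how much of it survives, and whether any efficient method can do better.

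Convex substitutes for the misfit are well known. They include the functional of Kohn and Lowe [14] and the energy misfit $\int q|\nabla(u(q)-\hat u)|^2$ [7, 13]. When $a\le q\le b$, the latter solves $(P)$ up to the factor $b/a$, which is the best general guarantee we can extract from earlier work. More recently, Kaltenbacher and Manns [12] studied McCormick relaxations for the recovery of a potential, and Harrach [10] gave a globalized solver for discretized coefficient problems with exact data.

Lagrangian bounds have also been used in physical design, notably by Angeris, Vučković and Boyd [1]. The same authors show that design problems with an abstract bi-affine state equation are NP-hard [2]. Their reduction chooses the matrices of that equation freely, so it does not apply to (1), and it identifies no approximation threshold.

Our results are governed by the number

$$K=\frac{(a+b)^2}{4ab},$$

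which equals $9/8$ when $b/a=2$.

- For every closed convex set $Q$ of coefficients with values in $[a,b]$, we have $J^*\le Kd^*$. A convex problem produces a coefficient whose cost is at most $KJ^*$. The constant in the first bound is sharp whenever $Q$ contains the constant functions $a$ and $b$.
- Let $D=(0,1)^2$, let the penalty be the $H^2$ norm, and let $Q$ be given by $a\le q\le b$. Fix any rational $0<a<b$ and $\beta>0$. For data $f,\hat u$ given on a grid, $J^*$ can be approximated within $K+\varepsilon$ in polynomial time. Approximating it within $K-\varepsilon$ is NP-hard, even for deterministic data.

The upper bound rests on the secant estimate behind the Kantorovich inequality [8]. Related expressions occur in the relaxation of two-phase design problems [15]. The lower bound starts from Label Cover [3, 16]. Passing from such a problem to nonconvex optimization over a polytope is an established idea [4, 6].

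The main difficulty is that $(P)$ offers no polytope to choose. The domain, the constraints and the penalty are fixed, and there is one scalar coefficient and one measurement. We show that a single planar measurement can nevertheless impose an arbitrary integer linear system, to high accuracy, on point values of $q$.

Section 2 introduces the convex problem, and Section 3 discretizes it. In Section 4 we encode linear systems in the data, and in Section 5 we prove the hardness theorem. Section 6 gives the example that exhibits the duality gap.

## 2 The Convex Problem

Let $D\subset\mathbb R^d$ be a bounded domain, $\Omega$ a probability space, and $V=H^1_0(D)\otimes L^2(\Omega)$, with inner product $\langle u,v\rangle=\mathbb E\int_D\nabla u\cdot\nabla v$. Let $f\in L^2(D)$, $\hat u\in V$, $\beta>0$ and $0<a<b$. In this section $\mathscr H$ is any Hilbert space continuously imbedded in $L^2(D\times\Omega)$, and $Q\subset\mathscr H$ is a nonempty closed convex set of functions with values in $[a,b]$. This covers both the infinite dimensional and the finite noise problem of [5].

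Define the self-adjoint operator $A(q)$ on $V$ and the element $F\in V$ by

$$\langle A(q)u,v\rangle=\mathbb E\int_Dq\nabla u\cdot\nabla v,\qquad \langle F,v\rangle=\mathbb E\int_Dfv.$$

Then $e(q,u)=A(q)u-F$, and the spectrum of $A(q)$ lies in $[a,b]$ for $q\in Q$. With $\hat e(q)=e(q,\hat u)$, the reduced cost is

$$j(q):=J(q,u(q))=\tfrac12\|A(q)^{-1}\hat e(q)\|^2+\tfrac\beta2\|q\|_{\mathscr H}^2,\qquad J^*=\inf_Qj.$$

Let $\ell(t)=(a+b)t-ab$ be the secant of $t^2$ on $[a,b]$, and put

$$\tilde j(q)=\tfrac12\big\langle\hat e(q),A(\ell(q))^{-1}\hat e(q)\big\rangle+\tfrac\beta2\|q\|_{\mathscr H}^2.$$

Evaluating $\tilde j$ takes one elliptic solve with coefficient $\ell(q)$.

**Lemma 2.1.** *The functional $\tilde j$ is strictly convex on $Q$, has a unique minimizer $\tilde q$, and satisfies $\tilde j\le j\le K\tilde j$.*

*Proof.* Let $h=2ab/(a+b)$. The identities

$$\ell(t)-t^2=(t-a)(b-t),\qquad Kt^2-\ell(t)=K(t-h)^2$$

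give $t^2\le\ell(t)\le Kt^2$ on $[a,b]$. Since $A$ is linear in $q$ and $A(1)=I$, we have $A(\ell(q))=\ell(A(q))$. The comparison now follows from the spectral theorem.

Moreover, $\tilde j(q)=\max_{\lambda\in V}M(q,\lambda)$, where

$$M(q,\lambda)=\langle\hat e(q),\lambda\rangle-\tfrac12\langle A(\ell(q))\lambda,\lambda\rangle+\tfrac\beta2\|q\|_{\mathscr H}^2.\tag{2}$$

The first two terms are affine in $q$, and they are continuous on $Q$ by dominated convergence. Hence $\tilde j$ is strictly convex and lower semicontinuous. It is also coercive, so its minimum is attained. ∎

**Theorem 2.2 (Approximate Saddle Point).** *Let $\tilde\lambda=A(\ell(\tilde q))^{-1}\hat e(\tilde q)$. Then*

$$\mathcal L(q,u,\tilde\lambda)\ge\tilde j(\tilde q)\ge\frac{j(\tilde q)}K\qquad\text{for all }(q,u)\in Q\times V.$$

*In particular, $d^*\le J^*\le j(\tilde q)\le Kd^*$.*

*Proof.* Fix $q\in Q$. Along the segment from $\tilde q$ to $q$, the functions $\tilde j$ and $M(\cdot,\tilde\lambda)$ have the same value and the same derivative at $\tilde q$. This derivative is nonnegative and $M(\cdot,\tilde\lambda)$ is convex. Thus $M(q,\tilde\lambda)\ge\tilde j(\tilde q)$.

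With $w=u-\hat u$ we have $e(q,u)=A(q)w+\hat e(q)$, and

$$\tfrac12\|w\|^2+\langle w,A(q)\tilde\lambda\rangle\ge-\tfrac12\|A(q)\tilde\lambda\|^2\ge-\tfrac12\langle A(\ell(q))\tilde\lambda,\tilde\lambda\rangle.$$

Therefore $\mathcal L(q,u,\tilde\lambda)\ge M(q,\tilde\lambda)$. Lemma 2.1 and weak duality give the remaining inequalities. ∎

## 3 Numerical Discretization

In Sections 3–5 we fix rational numbers $0<a<b$ and $\beta>0$, and take

$$D=(0,1)^2,\qquad \mathscr H=H^2(D),\qquad Q=\{q\in H^2(D):a\le q\le b\}.$$

All functions are deterministic. We repeatedly use the imbedding $H^2(D)\subset C^{1/2}(\overline D)$.

**Definition 3.1.** An *instance of size $N$* is a pair $f,\hat u$ of continuous piecewise bilinear functions on the uniform $N\times N$ grid, with nodal values in $N^{-2}\mathbb Z\cap[-N,N]$ and with $\hat u=0$ on $\partial D$.

**Theorem 3.2 (Approximation Algorithm).** *In time polynomial in $N$ and $1/\varepsilon$, one can compute a polynomial $q\in Q$ and a number $v$ such that $J^*\le j(q)\le v\le(K+\varepsilon)J^*$.*

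*Proof.* Let $\eta>0$. Below, "polynomially bounded" refers to $N$ and $1/\eta$. Comparison with the constant $a$ gives $\|\tilde q\|_{H^2}\le CN^2$. With a nonnegative mollifier $\varphi_\tau$ of radius $\tau$, set

$$q_\tau(x)=(\varphi_\tau*\tilde q)\big((\tau,\tau)+(1-2\tau)x\big).$$

Then $q_\tau\in Q$, and

$$\|q_\tau\|_{H^2}\le\frac{\|\tilde q\|_{H^2}}{1-2\tau},\qquad\|q_\tau-\tilde q\|_\infty\le CN^2\tau^{1/2},\qquad\|q_\tau\|_{C^3}\le C\tau^{-3}.$$

Let $Q_n\subset Q$ consist of the tensor product polynomials of degree $n$ whose Bernstein coefficients lie in $[a,b]$. The Bernstein approximant of $q_\tau$ belongs to $Q_n$ and has $C^2$ error at most $C\tau^{-3}n^{-1/2}$. The first term of $\tilde j$ has Lipschitz constant $CN^4$ in the supremum norm. Hence $\min_{Q_n}\tilde j\le\tilde j(\tilde q)+\eta$ for a polynomially bounded $n$.

For $q\in Q_n$, let $\lambda$ maximize (2), and put $g=q/\ell(q)$. Then

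$$-\nabla\cdot\big(\ell(q)\nabla(\lambda-g\hat u)\big)=\nabla\cdot\big(\ell(q)\hat u\nabla g\big)-f\in L^2(D).$$

By $H^2$ regularity on the square, $\lambda-g\hat u$ is polynomially bounded in $H^2(D)$, uniformly on $Q_n$. Thus $\lambda$ is continuous and polynomially bounded in $H^2$ on each grid cell. Restricting the maximization of (2) to bilinear elements on a polynomially refined grid therefore gives a convex function $\tilde j_0$ with $\tilde j-\eta\le\tilde j_0\le\tilde j$ on $Q_n$.

As a function of the Bernstein coefficients, $\tilde j_0$ has a polynomially bounded Lipschitz constant. Its value and gradient are obtained by solving a rational linear system. The ellipsoid method [9] therefore finds $q\in Q_n$ that minimizes it up to $\eta$, in polynomial time. With $v=K(\tilde j_0(q)+\eta)$, Lemma 2.1 gives $j(q)\le v\le K(J^*+3\eta)$. Since $J^*\ge\beta a^2/2$, it suffices to take $\eta=\varepsilon\beta a^2/(6K)$. ∎

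## 4 Encoding Linear Systems in the Data

Put $q_0=(a+b)/2$ and $t_*=(b-a)/2$. Suppose that $\hat u$ is a large multiple of a function $U$ and that $f=-q_0\Delta\hat u$. A moderate misfit then forces $(q-q_0)\nabla U$ to be nearly divergence free. Its stream function is nearly constant along the gradient lines of $U$ and on the plateaus of $U$, so these can carry values from place to place. Where $|\nabla U|$ is moderate, the penalty on $q$ makes the stream function nearly affine on small scales, which yields a midpoint relation. We build arbitrary linear systems from these ingredients.

Let $B$ be an integer matrix with $n$ columns. Let $T\ge2$ be an integer that bounds $n$, the number of rows, and the sum of the absolute values of the entries. We write $x\lesssim y$ if $x\le T^Cy$, where $C$ depends only on $a,b,\beta$.

### 4.1 Layered Systems

**Definition 4.1.** A *layered system* has unknowns $P_{m,k}$, indexed by *rows* $1\le m\le L$ and *tracks* $|k|\le W$. Each row is of one of two types.

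- A *link* has an index $k$ and imposes $P_{m,k}=P_{m,k+1}$.
- A *probe* has an integer gain $G_m\ge1$ and a further unknown $t_m$. It imposes $P_{m,k+1}-P_{m,k}=G_mt_m$ for $k=-1,0$.

For each $m<L$ there is also a set $\mathcal K_m$ of *kept* tracks, on which $P_{m+1,k}=P_{m,k}$ is imposed. An *$\varepsilon$-solution* satisfies each equation up to an error $\varepsilon$.

**Lemma 4.2.** *In time polynomial in $T$, one can construct a layered system with $W,L,G_m\lesssim1$ and with distinct probes $m_1,\dots,m_n$ of gain one, such that the following hold for $\mathbf t=(t_{m_1},\dots,t_{m_n})$.*

1. *Every $\mathbf t\in[-t_*,t_*]^n$ with $B\mathbf t=0$ extends to an exact solution with all $|t_m|\le t_*$ and all $|P_{m,k}|\le2Tt_*$.*
2. *Every $\varepsilon$-solution satisfies $|B\mathbf t|_\infty\lesssim\varepsilon$.*

*Proof.* Write $[x,y,z]$ for the relation $y-x=z-y$. Introduce variables $o,x_i,x_i'$ with relations $[o,x_i,x_i']$. Their common differences will be the $t_{m_i}$.

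Write each nonzero row of $B\mathbf t$ as a sum of terms $\pm t_{m_i}$. For each such row introduce variables $s_0,s_1,\dots$ and $y_1,y_2,\dots$. If its $l$-th term is $+t_{m_i}$, impose

$$[s_{l-1},y_l,x_i]\quad\text{and}\quad[o,y_l,s_l],$$

so that $s_l-s_{l-1}=x_i-o$. For a negative term, exchange $o$ and $x_i$. Finally, require the last $s_l$ to equal $s_0$. These relations express $B\mathbf t=0$ using at most $6T$ variables. For $\mathbf t$ as in part 1, taking $o=s_0=0$ gives a solution bounded by $2Tt_*$.

We store the variables as a list on increasing tracks, with $W=6T+4$. From one row to the next, we keep exactly those tracks whose entries are to persist. Any other track may receive a new, unconstrained entry. A link copies an entry to a free neighboring track, so entries can be duplicated, and they can be moved without changing their order. With $\lesssim1$ rows we can thus open a gap anywhere, equate two consecutive entries, or move three consecutive entries to tracks $-1,0,1$ and probe them.

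Consecutive entries can also be exchanged, by a linear version of the usual crossover for planar circuits:

$$(x,y)\to(x,z,y)\to(x,z,z,y)\to(x,z,y',x',z,y)\to(y',x').$$

We impose $[x,z,y]$ in the second list, and $[x,z,y']$ and $[x',z,y]$ in the fourth. This forces $y'=y$ and $x'=x$. Using such exchanges, we make the variables of each relation consecutive and impose that relation. The probes for $[o,x_i,x_i']$ receive gain one, and all others receive gain $2T$. Setting unused tracks to zero proves part 1.

In an $\varepsilon$-solution, an entry that is kept or moved drifts by at most $2\varepsilon$ per row. Within one exchange, $y$ and $y'$ both equal $2z-x$ up to an error $\lesssim\varepsilon$. Hence $|y'-y|\lesssim\varepsilon$, and likewise $|x'-x|\lesssim\varepsilon$. These errors add over $\lesssim1$ operations. The initial values of the variables therefore satisfy all the relations up to an error $\lesssim\varepsilon$, which proves part 2. ∎

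### 4.2 Construction of the Measurement

Let $\rho$ be the reciprocal of an integer, with $\rho\le T^{-C}$ for a sufficiently large $C$. The constants in $\lesssim$ do not depend on $\rho$. Set

$$\gamma=\rho^{12},\qquad\alpha=\rho^{18},\qquad\tau=\rho^{54}.$$

Track $k$ is represented by the interval $I_k=[\xi_k-\gamma,\xi_k+\gamma]$ on the $x_1$-axis, where

$$\xi_k=\tfrac12+k\rho\quad(|k|\le1),\qquad\xi_k=\tfrac12+\tfrac k{4W}\quad(|k|\ge2).$$

Cut $D$ into $L$ horizontal *bands* $(0,1)\times(y_m-r,y_m+r)$ of equal height, separated by $L-1$ *seams* of height $\alpha$. Then $r\ge1/(4L)$. Let $X_m=(\frac12,y_m)$ be the center of band $m$.

We define disjoint open rectangles $R$, called *blocks*, and functions $U_R$ on them.

- If row $m$ is a probe, its band is one block. Here $U_R=G_mr\,g(s)$, with $s=(x_2-y_m)/r$ and $g(s)=s/(1-s^2)$.
- If row $m$ is a link with index $k$, remove from its band the *plateau* $\xi_k-\gamma\le x_1\le\xi_{k+1}+\gamma$. The two remaining rectangles are blocks, with $U_R=\tau^{-4}x_2$.
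- From the seam between bands $m$ and $m+1$, remove the *windows* $x_1\in I_k$, $k\in\mathcal K_m$. The remaining rectangles are blocks, with $U_R=\tau^{-4}x_1$.

Fix a rational piecewise polynomial $\zeta\in C^4(\mathbb R;[0,1])$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. On $R$, let $\zeta_{R,t}(x)$ be the product of $\zeta(\operatorname{dist}(x,\text{side})/t)$ over the four sides, and extend it by zero. Define

$$U=\sum_R\zeta_{R,\tau}U_R\in C^4_c(D).$$

Write $\nabla^\perp=(-\partial_2,\partial_1)$. On the square, the orthogonal complement of $\nabla H_0^1$ in $L^2(D)^2$ is $\nabla^\perp H^1$. Consequently

$$\delta(q):=\sup_{\|v\|=1}\int_D(q-q_0)\nabla U\cdot\nabla v=\min_{\Psi\in H^1(D)}\big\|(q-q_0)\nabla U-\nabla^\perp\Psi\big\|_{L^2}.\tag{3}$$

The next two lemmas relate small values of $\delta$ to solutions of the layered system.

**Lemma 4.3.** *For every exact solution as in Lemma 4.2(1), there is $q\in Q$ with $q(X_m)=q_0+t_m$ for all probes $m$, and*

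$$\|q\|_{H^2}\lesssim1,\qquad\delta(q)\lesssim\rho^9.$$

*Proof.* We first choose profiles $\Psi_m(x_1)$ with $\Psi_m(\xi_k)=\rho P_{m,k}$ and $\|\Psi_m\|_{C^1}\lesssim1$.

For a link, let $\Psi_m$ be constant within $\rho/4$ of each $\xi_k$ and beyond the outer tracks, with smooth monotone transitions in between. We can arrange $\|\Psi_m\|_{C^3}\lesssim\rho^{-2}$. This profile is constant across the plateau.

For a probe, fix smooth functions $\chi_0,\chi_1$ with the following properties. The function $\chi_0$ equals one on $[-1,1]$ and is supported in $[-2,2]$. The function $\chi_1$ is the identity on $[-\frac14,\frac14]$, is supported in $[-1,1]$, and satisfies $|\chi_1'|\le1$. Put

$$\Psi_m(x_1)=\frac{G_mt_m}{16W}\chi_1\big(16W(x_1-\tfrac12)\big)+\rho\sum_{k\ne\pm1}P_{m,k}\,\chi_0\big(16W(x_1-\xi_k)\big).$$

The probe equations give the required values at $\xi_{\pm1}$. This profile vanishes outside $[\frac18,\frac78]$, and it satisfies $\|\Psi_m\|_{C^3}\lesssim1$ and $\Psi_m'(\frac12)=G_mt_m$. The derivative of the sum is $\lesssim\rho$ and vanishes on the support of the first term. Hence $|\Psi_m'|\le G_mt_*$.

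Let $\Psi=\Psi_m$ on band $m$, and interpolate linearly in $x_2$ across the seams. Set $\sigma=\nabla^\perp\Psi$ and

$$q=q_0+\sum_R\zeta_{R,2\tau}\frac{\sigma\cdot\nabla U_R}{|\nabla U_R|^2}.$$

On a probe block this reads

$$q-q_0=\zeta_{R,2\tau}\,\frac{\Psi_m'(x_1)}{G_m}\,\frac{(1-s^2)^2}{1+s^2}.$$

It is bounded by $t_*$ and equals $t_m$ at $X_m$. Its $C^2$ norm is $\lesssim1$, because the cutoff acts only near $s=\pm1$, where the last factor has double zeros. On every other block, $\|q-q_0\|_{C^2}\lesssim\tau^4\tau^{-3}=\tau$. Thus $q\in Q$ and $\|q\|_{H^2}\lesssim1$.

It remains to estimate $E=\sigma-(q-q_0)\nabla U$. We have $\nabla U=\nabla U_R$ on the support of $\zeta_{R,2\tau}$. On each block, $(q-q_0)\nabla U$ is therefore $\zeta_{R,2\tau}$ times the projection of $\sigma$ onto the direction of $\nabla U_R$. In particular $|E|\le|\sigma|$ everywhere. There are four regions to consider.

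- The points of the blocks within $4\tau$ of their boundaries have total area $\lesssim\tau$. There $|\sigma|\lesssim1/\alpha$.
- On the rest of the bands $E=0$, since $\sigma$ is vertical there and vanishes on the plateaus.
- On the rest of the seam blocks $|E|=|\partial_1\Psi|\lesssim1$, and the area is $\lesssim\alpha$.
- The windows have total area $\lesssim\gamma\alpha$. There $|\Psi_{m+1}-\Psi_m|\lesssim\gamma$, since the two profiles agree at $\xi_k$. Hence $|\sigma|\lesssim\gamma/\alpha$.

By (3), $\delta(q)^2\lesssim\tau/\alpha^2+\alpha+\gamma^3/\alpha=3\rho^{18}$. ∎

**Lemma 4.4.** *For every $q\in H^2(D)$, the numbers $t_m=q(X_m)-q_0$ extend to an $\varepsilon$-solution with*

$$\varepsilon\lesssim\rho^{1/2}\big(1+\|q\|_{H^2}\big)+\rho^{-7}\delta(q).$$

*Proof.* Let $\Psi$ attain the minimum in (3), and put $E=\nabla^\perp\Psi-(q-q_0)\nabla U$. Define $\rho P_{m,k}$ to be the mean of $\Psi$ over $I_k\times[y_m-\rho,y_m+\rho]$.

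Let $k\in\mathcal K_m$. The strip $I_k\times[y_m-\rho,y_{m+1}+\rho]$ crosses the seam through a window. In each band it either lies in the plateau or stays more than $2\tau$ from the vertical sides of the blocks. Thus $\partial_1U=0$ and $\partial_2\Psi=-E_1$ on the strip, so that

$$\rho|P_{m+1,k}-P_{m,k}|\le\frac1{2\gamma}\int_{\text{strip}}|E|\le\gamma^{-1/2}\delta(q)=\rho^{-6}\delta(q).$$

Within a row, the fundamental theorem of calculus gives

$$\rho(P_{m,k+1}-P_{m,k})=\int_D\kappa\,\partial_1\Psi=\int_D\kappa\,(q-q_0)\,\partial_2U+\int_D\kappa E_2.$$

The weight $\kappa$ is supported in $[\xi_k-\gamma,\xi_{k+1}+\gamma]\times[y_m-\rho,y_m+\rho]$. It satisfies $0\le\kappa\le1/(2\rho)$ and $\int\kappa=\xi_{k+1}-\xi_k$. The last integral is therefore at most $\rho^{-1/2}\delta(q)$ in absolute value.

For a link with index $k$, the function $U$ vanishes on the support of $\kappa$, which gives the link equation. For a probe and $k\in\{-1,0\}$, we have $\int\kappa=\rho$, and the support of $\kappa$ lies within $2\rho$ of $X_m$. On that set,

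$$|(q-q_0)\partial_2U-G_mt_m|=G_m|(q-q_0)g'(s)-t_m|\lesssim\rho^{1/2}(1+\|q\|_{H^2}),$$

by the Hölder continuity of $q$ and because $g'(0)=1$. Dividing by $\rho$ completes the proof. ∎

## 5 The Approximation Threshold

### 5.1 Simulation of a Finite Dimensional Problem

The exponents $9$ and $7$ in the preceding lemmas leave room to amplify $U$ by $\rho^{-8}$. Exact solutions then remain cheap, while violations become expensive. Small bumps at the points $X_{m_i}$ supply a nonconvex objective.

**Theorem 5.1 (Simulation).** *Let $B$ and $T$ be as in Section 4. Let $\mu_i,\nu_i$ be rationals whose numerators and denominators are bounded by $T$, and put*

$$\Phi(z)=\sum_{i=1}^n(\mu_i-\nu_i/z_i)^2.$$

*In time polynomial in $T$, one can construct an instance and a positive integer $S$ with the following properties.*

1. *For each $z\in[a,b]^n$ with $B(z-q_0\mathbf 1)=0$, there is $q\in Q$ with $\sqrt{2j(q)}/S\le\sqrt{\Phi(z)}+1/T$.*
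2. *For each $q\in H^2(D)$ with $q\ge a$, there is $z\in[a,\infty)^n$ with $|B(z-q_0\mathbf 1)|_\infty\le1/T$ and $\sqrt{\Phi(z)}\le\sqrt{2j(q)}/S+1/T$.*

*Proof.* Choose $S\lesssim1$, independently of $\rho$, so that the coefficients of Lemma 4.3 satisfy $\sqrt\beta\,\|q\|_{H^2}/S\le1/(4T)$. Let $\psi$ be a multiple of $(1-|x|^2)_+^5$ with $\int|\nabla\psi|^2=1$. The functions $\psi_i(x)=\psi((x-X_{m_i})/\gamma)$ are orthonormal in $H_0^1(D)$. We first work with the data

$$\hat u=S\Big(\rho^{-8}U+\sum_i\mu_i\psi_i\Big),\qquad f=-S\,\Delta\Big(\rho^{-8}q_0U+\sum_i\nu_i\psi_i\Big).$$

With $w=(u(q)-\hat u)/S$, we have

$$2j(q)/S^2=\|w\|^2+\beta S^{-2}\|q\|_{H^2}^2.\tag{4}$$

Let $1\le C_0\lesssim1$ bound $\sqrt\Phi$ on $[a,\infty)^n$. If (4) exceeds $C_0^2$, then part 2 holds with $z=q_0\mathbf 1$. In both parts we may therefore assume that $q\ge a$ and $\|q\|_{H^2}\lesssim1$.

Put $z_i=q(X_{m_i})$, and split $w=w_0+w_1$ with

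$$w_0=\sum_i(\nu_i/z_i-\mu_i)\psi_i,\qquad\|w_0\|^2=\Phi(z).$$

The state equation gives, for all $v\in H^1_0(D)$,

$$\int q\nabla w_1\cdot\nabla v=-\rho^{-8}\int(q-q_0)\nabla U\cdot\nabla v+\sum_i\nu_i\int\Big(1-\frac q{z_i}\Big)\nabla\psi_i\cdot\nabla v.\tag{5}$$

On the support of $\psi_i$ we have $|q-z_i|\lesssim\gamma^{1/2}=\rho^6$. Hence

$$\|w_1\|\lesssim\rho^{-8}\delta(q)+\rho^6,\qquad\rho^{-8}\delta(q)\lesssim\|w_1\|+\rho^6.\tag{6}$$

For part 1, take $q$ from Lemmas 4.2 and 4.3, with $\mathbf t=z-q_0\mathbf 1$. Then $\|w_1\|\lesssim\rho$ by (6), and (4) yields

$$\sqrt{2j(q)}/S\le\sqrt{\Phi(z)}+\|w_1\|+1/(4T).$$

For part 2, we may assume $\|w\|\le C_0$, so that $\|w_1\|\le2C_0$. Then $\delta(q)\lesssim\rho^8$ by (6). Lemmas 4.4 and 4.2 give $|B(z-q_0\mathbf 1)|_\infty\lesssim\rho^{1/2}$.

Next take $v=\psi_i$ in (5). On its support $|\nabla U|\le2$, and $\|\nabla\psi_i\|_{L^1}\le C\gamma$. Replacing $q$ by $z_i$ on the left, we obtain

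$$|\langle w_1,\psi_i\rangle|\lesssim\rho^{-8}\gamma+\rho^6\lesssim\rho^4.$$

Projecting $w$ onto the span of the $\psi_i$ now shows that $\sqrt{\Phi(z)}-\|w\|\lesssim\rho^4$.

Fix $\rho=T^{-C}$ with $C$ a sufficiently large integer. Both parts then hold with $1/(2T)$ in place of $1/T$, and the $C^2$ norms of $f$ and $\hat u$ are polynomial in $T$.

Finally, replace the data by their bilinear interpolants on an $N\times N$ grid, rounding the nodal values to $N^{-2}\mathbb Z$. This changes $\hat u$ in $H_0^1$ and $f$ in $L^2$ by $\lesssim1/N$. It therefore changes $w$ by $\lesssim1/N$, uniformly over $q\ge a$. For a suitable $N$, polynomial in $T$, the result is an instance with the stated properties. ∎

### 5.2 The Reduction

A *Label Cover* instance consists of a bipartite graph, a finite label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e=(v,v')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$. We use the following consequence of the PCP and parallel repetition theorems [3, 16].

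*For every $\varepsilon_0>0$ there is a label set $\Sigma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\varepsilon_0$ of them.*

We can now prove the main theorem.

**Theorem 5.2 (Hardness Threshold).** *Fix rationals $0<a<b$ and $\beta>0$, and let $0<\varepsilon<K-1$. Given an instance in the sense of Definition 3.1 and a rational $\Theta>0$, it is NP-hard to distinguish between the following cases.*

- *(Yes) Some $q\in H^2(D)$ with $a\le q\le b$ has $j(q)\le\Theta$.*
- *(No) Every $q\in H^2(D)$ with $q\ge a$ has $j(q)>(K-\varepsilon)\Theta$.*

*In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a number $v$ with $J^*\le v\le(K-\varepsilon)J^*$ for every instance.*

*Proof.* Take a Label Cover instance with parameter $\varepsilon_0$. Let $\theta=a/(a+b)$, so that $a+\theta(b-a)$ is the harmonic mean $h=2ab/(a+b)$. Since $\theta$ is rational, there is a finite list $\mathcal A$ of subsets of $\Sigma$, with repetitions, whose uniformly chosen member contains each label independently with probability $\theta$.

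Introduce the following unknowns: one unknown $z_0$, an unknown $z_{v,i}$ for each vertex and label, and an unknown $z_{e,A}$ for each edge and each $A\in\mathcal A$. Let $n_1$ be the number of pairs $(e,A)$. For any index $\bullet$, put

$$p_\bullet=\frac{(z_\bullet-q_0)+(z_0-q_0)}{b-a}.$$

When $z_0=b$, we have $p_0=1$ and $p_\bullet=(z_\bullet-a)/(b-a)$. For all vertices, labels, edges $e=(v,v')$ and sets $A\in\mathcal A$, impose

$$\sum_ip_{v,i}=p_0,\qquad p_{v',i}=\sum_{\pi_e(i')=i}p_{v,i'},\qquad p_{e,A}=\sum_{i\in A}p_{v',i}.\tag{7}$$

After multiplication by $b-a$, this is an integer system $B(z-q_0\mathbf 1)=0$. For a small reciprocal integer $\eta$, define

$$\Phi(z)=\frac{n_1^2}{\eta^2}\Big(1-\frac b{z_0}\Big)^2+\sum_{e,A}\phi(z_{e,A}),\qquad\phi(t)=\Big(a+b-\frac{ab}t\Big)^2.$$

Note that

$$\phi(a)=a^2,\qquad\phi(b)=b^2,\qquad\phi(h)=Kab.$$

Apply Theorem 5.1 with a suitable $T\ge1/\eta$, polynomial in the size of the graph. Set $\Theta=\frac12S^2n_1(ab+2b\eta+\eta^2)$.

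Suppose that some labeling satisfies all edges. Take $z_0=b$, and let $p_v$ be the indicator of the label of $v$. This determines a solution of (7) with all entries of $z$ in $\{a,b\}$. A fraction $\theta$ of the $z_{e,A}$ equal $b$, so

$$\Phi(z)=n_1\big((1-\theta)a^2+\theta b^2\big)=n_1ab.$$

Theorem 5.1(1) gives case (Yes).

Suppose instead that every labeling satisfies at most a fraction $\varepsilon_0$ of the edges. We claim that every $z\ge a$ with $|B(z-q_0\mathbf 1)|_\infty\le\eta$ satisfies

$$\Phi(z)\ge n_1\big(Kab-C\sqrt{\varepsilon_0}-O(\sqrt\eta)\big).\tag{8}$$

Here $C$ depends only on $a,b$, while the constants in $O(\cdot)$ may also depend on $\Sigma$.

We may assume $\Phi(z)\le Kn_1ab$. Then $z_0=b+O(\eta)$, so that $p_0=1+O(\eta)$ and

$$p_\bullet=\frac{z_\bullet-a}{b-a}+O(\eta)\ge-O(\eta).$$

Each $p_v$ is therefore within $O(\eta)$ of a probability vector $\bar p_v$, and these vectors satisfy (7) up to $O(\eta)$. Label the vertices independently according to the $\bar p_v$. The edge $(v,v')$ is satisfied with probability $|\bar p_{v'}|_2^2+O(\eta)$. Hence the average of $|\bar p_{v'}|_2^2$ over the edges is at most $\varepsilon_0+O(\eta)$.

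For uniformly chosen $A\in\mathcal A$, the sum $\sum_{i\in A}\bar p_{v',i}$ has mean $\theta$ and variance $\theta(1-\theta)|\bar p_{v'}|_2^2$. The Cauchy–Schwarz inequality gives

$$\frac1{n_1}\sum_{e,A}|z_{e,A}-h|\le(b-a)\sqrt{\varepsilon_0}+O(\sqrt\eta).$$

Since $\phi$ is Lipschitz on $[a,\infty)$, the claim (8) follows.

By Theorem 5.1(2), a bound of the form (8) also holds for $2j(q)/S^2$, for every $q\in H^2(D)$ with $q\ge a$. Choosing first $\varepsilon_0$ and then $\eta$ sufficiently small gives case (No). ∎

The result carries over to the stochastic problem, and to the admissible set used in [5].

**Corollary 5.3.** *Consider $(P)$ on the unit square, with $\mathscr H=H^2(D)\otimes L^2(\Omega)$, a fixed rational $\beta>0$, and data as in Definition 3.1.*

1. *Under the constraint $a\le q\le b$, approximating $J^*$ within $K-\varepsilon$ is NP-hard.*
2. *Under the almost sure constraints $q\ge a$ and $\|q(\cdot,\omega)\|_{H^2}\le q_{\max}$, with $q_{\max}$ part of the input, approximating $J^*$ within any constant factor is NP-hard.*

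*Proof.* For deterministic data, the cost of a random coefficient is $\mathbb E\,j(q(\cdot,\omega))$. The constraints act on each sample path, so the optimal value is the deterministic one. This proves part 1.

For part 2, let $q_{\max}$ be the least integer that is at least $\max(a,\sqrt{2\Theta/\beta})$. The coefficient in case (Yes) is then admissible, and case (No) uses no upper bound on $q$. We may choose $b$ freely, and $K\to\infty$ as $b\to\infty$. ∎

## 6 Sharpness of the Duality Bound

We return to the general setting of Section 2. The following example also covers the augmented Lagrangian $\mathcal L_c=\mathcal L+\frac c2\|e\|^2$, where $c\ge0$ is fixed. Write $d_c^*$ for its dual value, so that $d_0^*=d^*$.

**Example 6.1.** Suppose that $Q$ contains the constant functions $a$ and $b$. Fix $f$ and $\beta$, and let $\hat u=s\psi$, where $\|\psi\|=1$ and $s\to\infty$. Since $u(q)$ is bounded uniformly on $Q$, we have $J^*=s^2/2+O(s)$.

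For a fixed $t\in\mathbb R$, put $u_a=u(a)+ts\psi$ and $u_b=u(b)-ts\psi$. Then $e(a,u_a)=ats\psi$ and $e(b,u_b)=-bts\psi$. The multiplier therefore cancels from the weighted average

$$\frac{b\,\mathcal L_c(a,u_a,\lambda)+a\,\mathcal L_c(b,u_b,\lambda)}{a+b}=\frac{s^2}2\Big(1-2t\,\frac{b-a}{a+b}+t^2(1+cab)\Big)+O(s).$$

This average bounds $d_c^*$ from above. Minimizing over $t$ gives

$$\limsup_{s\to\infty}\frac{d_c^*}{J^*}\le1-\frac{1-1/K}{1+cab}<1.\tag{9}$$

For $c=0$ the bound is $1/K$. Together with Theorem 2.2, this shows that $J^*/d^*\to K$. For $c>0$, it shows that no fixed penalty parameter closes the gap for all data.

The derivation of (9) uses only two distinct admissible constants and a positive lower bound on $Q$. It therefore applies to the admissible set of [5] whenever that set contains two constants. A minimizer certainly exists when $f=0$, and a saddle point there would force $d^*=J^*$. Thus Theorem 2.5 of [5] fails as stated. The faulty step is in Lemma 2.6 of [5], where convexity of the norm is applied to a state that need not be the convex combination of the two given states.

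## 7 Conclusion

We have shown that the exact saddle point property of [5] must be weakened by the factor $K=(a+b)^2/(4ab)$, and by no more. On the unit square, with box constraints and an $H^2$ penalty, the same number is the approximation threshold for all polynomial-time methods, unless $\mathrm P=\mathrm{NP}$. In this worst-case sense, one convex minimization is optimal.

The hard instances have sign-changing sources and fine spatial structure, and their misfit is large compared with $\beta$. They do not conflict with local convergence of the augmented Lagrangian method under a second order condition [5, 11]. We leave open the threshold for positive sources, and for parameter choice rules that tie $\beta$ to the noise level.
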